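# Sphere packings and the limits of statistical tests based on Rényi entropy estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit tests for the multivariate Student and Pearson type II distributions compare a nearest neighbour estimate of Rényi entropy with the largest entropy allowed by the sample covariance. In this paper we determine how far their consistency can be made uniform. Fix the dimension $m$, the neighbour index $k$ and an order $q\in(m/(m+2),k+1)$, $q\ne1$. Along densities that converge in quadratic Wasserstein distance to a density of finite entropy, the estimator can exceed the entropy of the limit by a constant $\Delta=\Delta_{m,k,q}$, and asymptotically by no more. The tests are therefore locally uniformly consistent at alternatives whose entropy deficit is finite and exceeds $\Delta$, while near every alternative of smaller deficit their power can tend to zero. For the Student test with $\nu>2$ degrees of freedom we prove that
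$$\log(2^m\delta_m)-k^{-1}\log(\nu+m)-2\le\Delta\le\log(2^m\delta_m)+3,$$
where $\delta_m$ is the optimal sphere packing density. In addition, for each $\nu$, all large $m$ and every $k$, we construct smooth densities converging to a Gaussian which the test accepts as Student with probability tending to one.

## 1 Introduction

Entropy measures the spread of a probability distribution, and a distribution that maximizes it under moment constraints can be recognized by estimating it from data. The Rényi entropy of a density $f$ on $\mathbb R^m$ is
$$H_q(f)=\frac1{1-q}\log G_q(f),\qquad G_q(f)=\int_{\mathbb R^m} f^q(x)\,dx,\qquad q\neq1 .$$
Cadirci, Evans, Leonenko and Seleznjev [4] use this idea to test for the Student and Pearson type II distributions. Under a fixed alternative satisfying their assumptions, their statistic converges to a positive constant, the entropy deficit of that alternative.

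In this paper we ask whether this guarantee survives small perturbations of the alternative, as it does for the Kolmogorov–Smirnov test. One might expect so, because adding fine structure to a density cannot raise its entropy appreciably. However, independent observations from a density concentrated near a good sphere packing can have larger nearest neighbour distances than observations from a flat density. The estimator reads this as additional entropy.

We identify the largest possible gain $\Delta$ for fixed $k$, and show that it is the threshold for locally uniform consistency of both tests. It vanishes when $m=k=1$. For the Student test with given $\nu$, it vanishes for only finitely many pairs $(m,k)$, and it equals $\log(2^m\delta_m)$ up to an absolute constant once $k\ge\log(\nu+m)$. The effect is already present in small cases. In dimension three, for every $k\ge2$, arbitrarily small Wasserstein perturbations of a Gaussian pass the test for the Student distribution with $\nu=4$.

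Nearest neighbour entropy estimators were introduced in [14] and [15]. Their consistency for a fixed density is studied in [4], [5], [8] and [16], and tests based on nearest neighbour distances in [2] and [9]. For Shannon entropy, error bounds that are uniform over smoothness classes are given in [1] and [11]. Such classes exclude the densities used here, which vary on the scale of the distances between observations. Clark and Evans [6] noted that the hexagonal lattice is extremal for the mean nearest neighbour distance of a planar pattern, but that concerns deterministic configurations. We know of no earlier determination of the worst upward error for independent samples. Our proofs borrow the cell problem method of homogenization [3] and a polygon argument of Fejes Tóth [10]. In high dimensions we use Klartag's packing bound [13].

Section 2 defines $\Delta$ and relates it to sphere packing. Section 3 proves that $\Delta$ is the worst upward error of the estimator. Section 4 draws the consequences for the tests, and Section 5 gives a numerical example.

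## 2 Maximum entropy principles

Throughout, $m,k\ge1$ are integers and
$$\frac m{m+2}<q<k+1,\qquad q\ne1,\qquad s=1-q. \tag{1}$$
Thus $-k<s<2/(m+2)$. We write $B(x,r)$ for a closed Euclidean ball and $V_m$ for the volume of the unit ball, and put
$$C_k=\left[\frac{\Gamma(k)}{\Gamma(k+s)}\right]^{1/s},\qquad F_k(t)=e^{-t}\sum_{j<k}\frac{t^j}{j!}.$$
The letter $c$ denotes positive constants that may change from line to line.

### 2.1 Entropy deficit

Among densities with a given mean and covariance matrix $C$, the largest value of $H_q$ is
$$H_q^{\max}(C)=\tfrac12\log|C|+H_q^{\max}(I_m).$$
The unique maximizer is the Student distribution with $q=1-2/(\nu+m)$ if $q<1$, and the Pearson type II distribution with $q=1+1/\gamma$ if $q>1$; see [12]. The Student order is printed as $1-1/(\nu+m)$ in [4]. We use the corrected order, as does [5].

**Definition 1.** Let $\mathcal D$ be the class of densities $g$ with finite second moment and $G_q(g)<\infty$. The *entropy deficit* of $g\in\mathcal D$ is
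$$D_q(g)=H_q^{\max}(\operatorname{Cov}g)-H_q(g)\ge0 .$$

For $q<1$ the condition $G_q(g)<\infty$ is automatic. Indeed $2q/s>m$, so Hölder's inequality gives
$$\int h^q\le c\left(\int(1+\|x\|^2)\,h(x)\,dx\right)^q\qquad\text{for all }h\ge0. \tag{2}$$

### 2.2 Periodic intensities

A *periodic intensity* is a locally integrable function $u\ge0$ on $\mathbb R^m$, invariant under $L\mathbb Z^m$ for some $L>0$, with mean value $\lambda>0$. Let $X$ have density proportional to $u$ on $[0,L)^m$, and let $\mathcal P$ be an independent Poisson process of intensity $u$ on $\mathbb R^m$. Let $\rho_u$ be the distance from $X$ to the $k$th nearest point of $\mathcal P$, so that
$$\mathbb P(\rho_u>r)=\mathbb E\,F_k\Big(\int_{B(X,r)}u\Big). \tag{3}$$
Put $Z_u=\lambda V_m\rho_u^m$. Its law does not depend on the choice of $L$. It is unchanged by translations and by the dilations $u\mapsto a^mu(a\,\cdot)$, so we may take $\lambda=1$ when convenient.

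**Definition 2.** The *entropy excess* is
$$\Delta=\Delta_{m,k,q}=\sup_u\ \frac1s\log\mathbb E\,(C_kZ_u)^s,$$
where the supremum is over all periodic intensities.

For constant $u$, the variable $Z_u$ has the Gamma$(k,1)$ law and the expression under the supremum is zero. Hence $\Delta\ge0$.

### 2.3 Sphere packings

Let $\delta_m$ be the optimal density of a packing of equal balls in $\mathbb R^m$, and put $A_m=2^m\delta_m$. Then $A_1=2$, $A_2=2\pi/\sqrt3$, $A_3\ge8\pi/\sqrt{18}$, and $A_m\ge2$ for all $m$; see [7]. By Theorem 1.1 of [13], $A_m\ge cm^2$ for an absolute constant $c>0$.

**Theorem 3.** Assume (1).

1. We have
$$\Delta\le\log A_m+\log(kC_k)+\frac{\log q}{q-1},$$
and the last term can be omitted if $m\le2$.

2. If $q<1$, then for every $t>0$,
$$\Delta\ge\log A_m+\log(tC_k)+\frac1s\log F_k(t). \tag{4}$$

3. For fixed $m$ and $q$, $\liminf_{k\to\infty}\Delta_{m,k,q}\ge\log A_m$. Moreover $\Delta_{1,k,q}\to\log2$ and $\Delta_{2,k,q}\to\log(2\pi/\sqrt3)$ as $k\to\infty$.

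4. If $q=1-2/(\nu+m)$ with $\nu>2$, then
$$\log A_m-\frac{\log(\nu+m)}k-2\ \le\ \Delta\ \le\ \log A_m+3. \tag{5}$$

**Theorem 4.** Assume (1).

1. If $m=k=1$, then $\Delta=0$.
2. If $m(1-q)>1$, then $\Delta>0$ for every $k$. A positive value in Definition 2 is given by $u(x)=1+\varepsilon\cos(\xi x_1)$, for a suitable $\xi>0$ and all small $\varepsilon>0$.

**Remark 5.** For the Student order, $m(1-q)>1$ means $m>\nu$. Together with statement 3 of Theorem 3, this shows that for given $\nu$ only finitely many pairs $(m,k)$ have $\Delta=0$. By (5), determining $\Delta$ to within $o(m)$, for any one fixed pair $(\nu,k)$, is equivalent to determining $\log\delta_m$ to within $o(m)$.

*Proof of Theorem 3.* **Statement 1.** Fix $u$, a number $R>0$ and a multiple $\ell$ of the period. For $x\in\mathcal P\cap[0,\ell)^m$, let $r_x$ be the minimum of $R$ and the distance from $x$ to its $k$th nearest neighbour in $\mathcal P$. By the Mecke formula, for measurable $h\ge0$,
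$$\mathbb E\sum_xh(r_x)=\lambda\ell^m\,\mathbb E\,h(\rho_u\wedge R). \tag{6}$$

Colour these points greedily with $k$ colours, in increasing order of $r_x$. Fewer than $k$ other points lie at distance less than $r_x$ from $x$, so we can give $x$ a colour that none of them has yet received. Distinct points of the same colour then satisfy
$$\|x-y\|\ge\max(r_x,r_y). \tag{7}$$
Repeat each colour class periodically with period $\ell'=\ell+R$. This preserves (7).

Let $r\le R$. The points of one colour with $r_x\ge r$ are the centres of a packing of balls of radius $r/2$. There are therefore at most $A_m\ell'^m/(V_mr^m)$ of them in a period cell. Summing over colours, applying (6) and letting $\ell\to\infty$, we obtain
$$\mathbb P(Z_u\ge z)\le kA_m/z\qquad\text{for all }z>0 .$$
So $Z_u$ is stochastically smaller than $kA_m/U$, where $U$ is uniform on $(0,1)$. Since $\mathbb EU^{-s}=1/q$, it follows for either sign of $s$ that $(\mathbb EZ_u^s)^{1/s}\le kA_mq^{-1/s}$. This is the general bound.

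If $m=1$, then $r_x$ is at most the gap from $x$ to the next point of its colour. Hence $\sum r_x\le k\ell'$, and (6) gives $\mathbb EZ_u\le 2k=kA_1$.

If $m=2$, consider a non-empty colour class with $n$ points in a period cell. Let the Voronoi cell of $x$ within this class have area $a_x$ and $j_x$ sides. Then $\sum a_x=\ell'^2$, and $\sum j_x\le6n$ by Euler's formula. By (7) the cell contains a disc of radius $r_x/2$. The circumscribed regular polygon has least area [10], so
$$r_x^2\le4a_x\,w(j_x),\qquad w(j)=j^{-1}\cot(\pi/j).$$
The function $w$ is increasing and concave for $j>1$, because the Taylor series of $1-y\cot y$ has non-negative coefficients. By the Cauchy–Schwarz and Jensen inequalities,
$$\sum r_x\le2\ell'\big(n\,w(6)\big)^{1/2}=\ell'\big(2n/\sqrt3\big)^{1/2}.$$
The sum of $\sqrt n$ over the $k$ colours has expectation at most $(k\lambda\ell^2)^{1/2}$. Letting $\ell\to\infty$ and then $R\to\infty$ in (6) gives $\mathbb EZ_u^{1/2}\le(kA_2)^{1/2}$.

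We have $s<1$ when $m=1$ and $s<1/2$ when $m=2$. In both cases, monotonicity of power means gives $(\mathbb EZ_u^s)^{1/s}\le kA_m$.

**Statement 2.** Take a packing of balls of diameter one that is periodic under some $L\mathbb Z^m$ and has $n$ centres per unit volume. By cutting a large cube from a dense packing, we can make $nV_m$ arbitrarily close to $A_m$. Fix $\eta\in(0,1/2)$, and let $u$ spread mass $t$ uniformly over the ball of radius $\eta$ about each centre. Then $\lambda=tn$.

With probability $F_k(t)$, the small ball containing $X$ holds fewer than $k$ points of $\mathcal P$. In that case $\rho_u\ge1-2\eta$. Therefore
$$\mathbb P\big(Z_u\ge tnV_m(1-2\eta)^m\big)\ge F_k(t). \tag{8}$$
For $s>0$, letting $\eta\to0$ and $nV_m\to A_m$ proves (4).

**Statement 3.** Use the same intensity with $t=(1-\eta)k$. As $k\to\infty$, we have $F_k(t)\to1$ and $kC_k\to1$. For $s>0$ the lower bound follows from (8).

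For $s<0$, note that $u/\lambda\le M=(nV_m\eta^m)^{-1}$, which does not depend on $k$. By (3), $MZ_u$ is stochastically larger than a Gamma$(k,1)$ variable, so $\mathbb E(Z_u/k)^{2s}$ is bounded for large $k$. By Cauchy–Schwarz, the complement of the event in (8) contributes $o(1)$ to $\mathbb E(Z_u/k)^s$. Hence
$$\liminf_{k\to\infty}\Delta\ge\log\big[(1-\eta)nV_m(1-2\eta)^m\big].$$
Now let $\eta\to0$ and $nV_m\to A_m$. The limits for $m\le2$ follow from statement 1.

**Statement 4.** Here $0<s<1$ and $q>1/3$. The number $1/C_k$ is the power mean of order $s$ of a Gamma$(k,1)$ variable. It therefore lies between $e^{\psi(k)}$ and $k$, where $\psi$ is the digamma function, and
$$0\le\log(kC_k)\le\log k-\psi(k)\le1/k. \tag{9}$$
Also $\log q/(q-1)\le\frac32\log3<2$. This gives the upper bound.

For the lower bound, take $t=(k!\,s/2)^{1/k}$, which is at least $ke^{-1}(\nu+m)^{-1/k}$. Then
$$F_k(t)\ge1-t^k/k!=1-s/2\ge2^{-s},$$
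and we substitute in (4). ∎

*Proof of Theorem 4.* **Statement 1.** Let $u$ have mean one, and let $T$ be the generalized inverse of $x\mapsto\int_0^xu$. Write $X=T(\theta)$ with $\theta$ uniform on $[0,L)$, and write $\mathcal P$ as the image under $T$ of a unit Poisson process. Then
$$\rho_u=\min\{T(\theta+E_1)-T(\theta),\ T(\theta)-T(\theta-E_2)\},$$
where $E_1,E_2$ are independent standard exponential variables, independent of $\theta$. Since $T(\theta)-\theta$ is periodic, the two increments have conditional means $E_1$ and $E_2$. Thus
$$\mathbb E(Z_u\mid E_1,E_2)\le2\min(E_1,E_2),$$
and the right side is standard exponential. The function $z^s/s$ is increasing and concave, so $\mathbb EZ_u^s/s\le\Gamma(1+s)/s$. Hence $\Delta\le0$.

**Statement 2.** Here $s>1/m$ and $m\ge2$. Write $F=F_k$, $v=V_mr^m$ and $B_r=B(0,r)$, and let $\beta_r=\int_{B_r}\cos(\xi y_1)\,dy$, so that $|\beta_r|\le v$. For the stated $u$,
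$$\int_{B(x,r)}u=v+\varepsilon\beta_r\cos(\xi x_1).$$
Insert this in (3) and expand in $\varepsilon$. The derivatives of $F$ decay exponentially, so we may integrate the expansion against $sv^{s-1}dv$. This gives
$$\mathbb EZ_u^s=C_k^{-s}+\frac{\varepsilon^2}2\int_0^\infty sv^{s-1}\Big[F'(v)\beta_r+\tfrac12F''(v)\beta_r^2\Big]dv+O(\varepsilon^3).$$
The integral is the Fourier transform, at frequency $(\xi,0,\dots,0)$, of the continuous, integrable, radial function
$$K(y)=\int_0^\infty sv^{s-1}\Big[F'(v)\mathbf 1\{\|y\|\le r\}+\tfrac12F''(v)\,|B_r\cap(B_r+y)|\Big]dv .$$
If this transform were nowhere positive, then $-K$ would be positive definite, and $K(y)\ge K(0)$ for all $y$.

The first term in $K$ changes by $O(\|y\|^{ms})=o(\|y\|)$ between $0$ and $y$. For the second, $|B_r\setminus(B_r+y)|/\|y\|$ is at most $V_{m-1}r^{m-1}$ and tends to this value as $y\to0$. Put $a=s-1/m>0$. Dominated convergence and integration by parts give
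$$\lim_{y\to0}\frac{K(y)-K(0)}{\|y\|}=-c\int_0^\infty v^aF''(v)\,dv=ca\int_0^\infty v^{a-1}F'(v)\,dv<0 .$$
So the transform is positive somewhere, and by continuity it is positive at some $\xi>0$. ∎

## 3 Statistical estimation of Rényi entropy

Given independent observations $X_1,\dots,X_N$, let $\rho_i$ be the distance from $X_i$ to its $k$th nearest neighbour among the others. The estimator of [15], used in [4], is
$$\hat H_{N,k,q}=\frac1s\log\left[\frac1N\sum_{i=1}^N\big((N-1)C_kV_m\rho_i^m\big)^s\right].$$
We allow the common density $f_N$ of the observations to depend on $N$. We write $f_N\Rightarrow g$ for convergence in quadratic Wasserstein distance, that is, weak convergence together with convergence of second moments.

**Theorem 6.** Fix $m,k,q$ satisfying (1), and let $g\in\mathcal D$.

1. If $f_N\Rightarrow g$, then for every $\varepsilon>0$,
$$\mathbb P\big(\hat H_{N,k,q}>H_q(g)+\Delta+\varepsilon\big)\to0 .$$

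2. There are positive $C^\infty$ densities $f_N\Rightarrow g$, each with the same mean and covariance as $g$, under which
$$\hat H_{N,k,q}\to H_q(g)+\Delta\quad\text{in probability.}$$

**Remark 7.** The excess does not depend on $g$. If $\Delta>0$ and $g$ is the maximizer, the estimator converges to a value above the entropy of every density with the given covariance.

*Proof of Theorem 6.* Put
$$Y_i=NV_m\rho_i^m,\qquad S_N=\frac1N\sum_{i=1}^NY_i^s,\qquad\kappa=(e^{\Delta}/C_k)^s .$$
By Theorem 3, $0<\kappa<\infty$. It is the supremum of $\mathbb EZ_u^s$ if $s>0$, and the infimum if $s<0$. Since $\hat H_{N,k,q}=s^{-1}\log(C_k^sS_N)+o(1)$, we must compare $S_N$ with $\kappa G_q(g)$.

For $T>0$, let $\varphi_T(z)=\min(z^s,T)$ and $S_{N,T}=N^{-1}\sum_i\varphi_T(Y_i)$. We use three lemmas.

**Lemma 8.** For each $T$ and any densities $f_N$, we have $\operatorname{Var}S_{N,T}\to0$. Moreover $\sup_{N>k}\mathbb E|S_N-S_{N,T}|\to0$ as $T\to\infty$ in each of the following cases:

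- $s>0$ and the $f_N$ have bounded second moments;
- $s<0$ and the $f_N$ are uniformly bounded.

*Proof.* Almost surely there are no ties, and a point is among the $k$ nearest neighbours of at most $c(m,k)$ others; see [2] or [17, Lemma 8.4]. Resampling one observation therefore changes $S_{N,T}$ by $O(T/N)$. The Efron–Stein inequality gives the first claim.

For the second claim we show that the variables $Y_1^s$ are uniformly integrable. If $s<0$, a union bound gives $\mathbb P(Y_1\le z)\le(\|f_N\|_\infty z)^k/k!$, which suffices because $|s|<k$.

Let $s>0$ and $\mathbb E\|X_1\|^2\le M$. Given $z>0$, put $R=z^{1/(m+2)}$ and define $r$ by $NV_mr^m=z$. If $r\ge R$, then
$$\mathbb P(Y_1>z)\le k\,\mathbb P(\|X_1-X_2\|>R)\le4kMR^{-2}.$$
If $r<R$, cover $B(0,R)$ by at most $c(R/r)^m$ cubes of diameter $r$. Each contains at most $k$ observations with $\rho_i>r$. By exchangeability,
$$\mathbb P(Y_1>z)\le MR^{-2}+ck(R/r)^m/N\le cR^{-2}.$$
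In both cases $\mathbb P(Y_1>z)\le cz^{-2/(m+2)}$, and $s<2/(m+2)$. ∎

**Lemma 9.** Suppose that $f_N$ converges weakly to a density $g$, and let $Q$ be a half-open coordinate cube with $\int_Qg>0$. Let $a_N$ be the average of $f_N$ over $Q$, and let $u_N$ be the periodic extension of $Nf_N|_Q$. Then for each $T$,
$$\mathbb E[\varphi_T(Y_1);X_1\in Q]=a_N|Q|\;\mathbb E\,\varphi_T(Z_{u_N}/a_N)+o(1).$$

*Proof.* Fix $z>0$ and define $r_N$ by $NV_mr_N^m=z$. We have
$$\sup_{0\le p\le1}\big|\mathbb P(\mathrm{Bin}(N-1,p)<k)-F_k(Np)\big|\to0 .$$
For $p\le N^{-2/3}$ this follows from Le Cam's inequality, and for larger $p$ both terms tend to zero uniformly. Hence
$$\mathbb P(Y_1>z,\ X_1\in Q)=\int_QF_k\Big(N\int_{B(x,r_N)}f_N\Big)f_N(x)\,dx+o(1).$$
The mean of $u_N$ is $Na_N$, so (3) gives
$$a_N|Q|\;\mathbb P(Z_{u_N}/a_N>z)=\int_QF_k\Big(\int_{B(x,r_N)}u_N\Big)f_N(x)\,dx .$$
The integrands agree unless $x$ is within $r_N$ of $\partial Q$. The $f_N$-mass of that set tends to zero by weak convergence. Integrate against the finite signed measure $d\varphi_T(z)$ and use dominated convergence. ∎

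When $q>1$, very small distances could dominate $\mathbb EZ_u^s$. The next lemma shows that they do not affect its infimum.

**Lemma 10.** Let $s<0$. Then $\kappa$ is also the infimum of $\mathbb EZ_u^s$ over bounded periodic intensities, and
$$\kappa(T):=\inf_u\mathbb E\,\varphi_T(Z_u)\uparrow\kappa\qquad\text{as }T\to\infty.$$

*Proof.* Let $\kappa_0$ be the infimum over bounded intensities. Since $\kappa(T)\le\kappa\le\kappa_0<\infty$, it suffices to show that $\lim\kappa(T)\ge\kappa_0$. Write $\sigma=-s$ and $T=\tau^{-\sigma}$ with $\tau<1$. Fix $\varepsilon\in(0,1/3)$, and take $u$ of mean one with
$$\mathbb E\,\varphi_T(Z_u)=\int_\tau^\infty\sigma z^{-\sigma}\,\mathbb P(Z_u\le z)\frac{dz}z\le\kappa_0+1 .$$
There is then some $z\in[\tau,1]$ such that
$$z^{-\sigma}\,\mathbb P(Z_u\le z)\le\omega:=\frac{\kappa_0+1}{\sigma\log(1/\tau)}. \tag{10}$$
Define $r$ by $V_mr^m=z$, and put $b(x)=\min\{1,\int_{B(x,r)}u\}$. By the Poisson formula,
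$$\mathbb P(\rho_u\le r\mid X)\ge e^{-1}b(X)^k/k!. \tag{11}$$

Tile space by cubes of side $\eta$, with diameter between $\varepsilon r/2$ and $\varepsilon r$. We choose $\eta$ to be a rational multiple of the period, and enlarge the period to a multiple of $\eta$. Call a cube *heavy* if its $u$-mass exceeds one. Let $u'$ vanish on heavy cubes and equal the average of $u$ on each other cube. Then $u'$ is periodic and bounded.

Its mean $\lambda'$ is the probability of the event $\mathcal L$ that $X$ is not in a heavy cube. Since $b=1$ on heavy cubes, (10) and (11) give $\lambda'\ge1-c\omega$, which is positive for large $T$.

Delete the points of $\mathcal P$ in heavy cubes. Move the remaining points, and $X$, independently to uniform positions in their own cubes. Let $X'$ be the new position of $X$, and $\rho'$ its $k$th nearest neighbour distance. Given $\mathcal L$, the variable $\rho'$ has the law of $\rho_{u'}$. Also $\rho'\ge\rho_u-2\varepsilon r$.

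Every cube that meets $B(X',\eta)$ lies in $B(X,r)$, so $u'\le\eta^{-m}b(X)$ on $B(X',\eta)$. Therefore
$$\mathbb P(\rho'\le y\mid X,X')\le c\,(y/\eta)^{mk}\,b(X)^k\qquad\text{for }y\le\eta.$$
Using $\sigma<k$ and (11), we get
$$\mathbb E[\rho'^{-m\sigma};\rho'\le\eta]\le c\,\eta^{-m\sigma}\,\mathbb P(\rho_u\le r).$$
Now split according to the events $\{\rho_u>r\}$, $\{\rho_u\le r,\ \rho'>\eta\}$ and $\{\rho_u\le r,\ \rho'\le\eta\}$. With (10), this yields
$$\lambda'^{\,1+\sigma}\kappa_0\le\mathbb E\big[(V_m\rho'^m)^{-\sigma};\mathcal L\big]\le(1-2\varepsilon)^{-m\sigma}\,\mathbb E\,\varphi_T(Z_u)+c_\varepsilon\,\omega .$$
The constants do not depend on $u$ or $T$. Take the infimum over $u$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

We return to Theorem 6. Let $g_n$ equal the average of $g$ on each dyadic cube of side $2^{-n}$ in $[-n,n)^m$, and vanish elsewhere. Then $\int(1+\|x\|^2)|g_n-g|\to0$, and
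$$G_q(g_n)\to G_q(g). \tag{12}$$
For $q>1$, this holds because $g_n\to g$ in $L^q$. For $q<1$, it follows from (2) and the inequality $|a^q-b^q|\le|a-b|^q$.

**Statement 1.** Let $s>0$. Apply Lemma 9 to each of these dyadic cubes with positive $g$-mass, and use
$$a_N|Q|\;\mathbb E\,\varphi_T(Z_{u_N}/a_N)\le\kappa\,a_N^q|Q|.$$
On the rest of space, use $\varphi_T\le T$. This gives
$$\limsup_{N\to\infty}\mathbb ES_{N,T}\le\kappa G_q(g_n)+T\Big(1-\int g_n\Big).$$
Let $n\to\infty$. By (12) and Lemma 8, $\mathbb P(S_N>\kappa G_q(g)+\varepsilon)\to0$ for every $\varepsilon>0$.

Let $s<0$. On each cube of positive $g$-mass, $a_N$ tends to a positive limit, and
$$a_N|Q|\;\mathbb E\,\varphi_T(Z_{u_N}/a_N)\ge\kappa(Ta_N^s)\,a_N^q|Q|.$$
There are finitely many such cubes, so Lemmas 9 and 10 give
$$\lim_{T\to\infty}\liminf_{N\to\infty}\mathbb ES_{N,T}\ge\kappa G_q(g_n)\qquad\text{for every }n.$$
Since $S_N\ge S_{N,T}$, the variance bound and (12) give $\mathbb P(S_N<\kappa G_q(g)-\varepsilon)\to0$. This proves statement 1 for both signs of $s$.

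**Statement 2.** Suppose first that $g$ is a step density, equal to $\alpha_j>0$ on finitely many disjoint cubes $Q_j=x_j+[0,h)^m$. Let $u$ have mean one and period $L$, and let it be bounded if $s<0$. Define
$$f_N(x)=\alpha_j\,u\big(n_jL(x-x_j)/h\big)\quad\text{for }x\in Q_j,\qquad n_j=\big\lceil h(N\alpha_j)^{1/m}/L\big\rceil,$$
and put $f_N=0$ elsewhere. Each of the $n_j^m$ subcubes of $Q_j$ of side $h/n_j$ has the same mass under $f_N$ as under $g$. So $f_N$ is a density and $f_N\Rightarrow g$.

The periodic extension of $Nf_N|_{Q_j}$ is a translated dilation of $\theta_ju$, where $\theta_j=N\alpha_j(h/(n_jL))^m\to1$. By (3), $Z_{\theta_ju}\to Z_u$ in distribution. Lemma 9 now gives
$$\mathbb ES_{N,T}\to\sum_j\alpha_jh^m\,\mathbb E\,\varphi_T(Z_u/\alpha_j).$$
By Lemma 8 and monotone convergence, $S_N\to G_q(g)\,\mathbb EZ_u^s$ in probability.

For general $g$, apply this to the step densities $g_n/\int g_n$, using intensities $u^{(n)}$ with $\mathbb EZ_{u^{(n)}}^s\to\kappa$. When $s<0$, Lemma 10 allows us to take these bounded. Let $n=n(N)\to\infty$ sufficiently slowly. By (12), we obtain $f_N\Rightarrow g$ with $S_N\to\kappa G_q(g)$ in probability.

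Next replace $f_N$ by a positive $C^\infty$ density within $N^{-2}$ of it in $L^1((1+\|x\|^2)dx)$. This changes the law of the sample by at most $1/N$ in total variation. Finally, apply an affine map tending to the identity which restores the mean and covariance of $g$. It multiplies all distances by factors that tend to one uniformly, and so changes $\hat H_{N,k,q}$ by $o(1)$. ∎

## 4 Hypothesis tests

Let $\hat C_N$ be the sample covariance matrix. The Student and Pearson type II statistics of [4] and [5] both have the form
$$W_{N,k}=H_q^{\max}(\hat C_N)-\hat H_{N,k,q}.$$
We consider any test that rejects when $W_{N,k}>w_N$, where $w_N\to0$. Null quantiles have this property whenever $W_{N,k}\to0$ in probability under the null distribution. We call the test *locally uniformly consistent at $g$* if its power tends to one along every sequence $f_N\Rightarrow g$.

**Corollary 11.** Fix $m,k,q$ satisfying (1), and let $g\in\mathcal D$.

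1. If $D_q(g)>\Delta$, the test is locally uniformly consistent at $g$.
2. If $D_q(g)<\Delta$, there are positive smooth densities $f_N\Rightarrow g$, with the mean and covariance of $g$, along which the power tends to zero.

In particular, the test is locally uniformly consistent at every alternative in $\mathcal D$ if and only if $\Delta=0$.

*Proof.* If $f_N\Rightarrow g$, couple the observations with independent $X_i'$ of density $g$, so that $\mathbb E\|X_i-X_i'\|^2\to0$. The law of large numbers and Cauchy–Schwarz give $\hat C_N\to\operatorname{Cov}g$ in probability. By Theorem 6, $W_{N,k}\ge D_q(g)-\Delta-o_P(1)$ along every such sequence. Along the sequence constructed there, $W_{N,k}\to D_q(g)-\Delta$ in probability.

For the last assertion, every alternative has positive deficit. Alternatives of arbitrarily small deficit are obtained by mixing the maximizer with a small amount of the Gaussian having the same mean and covariance. ∎

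The threshold is large enough to hide the Gaussian distribution from the Student test.

**Corollary 12.** For every $\nu>2$ there is $m_0$ with the following property. If $m\ge m_0$, $k\ge1$ and $g$ is a Gaussian density on $\mathbb R^m$, then there are positive smooth densities $f_N\Rightarrow g$ along which the test for the Student distribution with $\nu$ degrees of freedom has power tending to zero.

*Proof.* The deficit is affine invariant, so we compute it for identity covariance. Put $a=\nu/2$ and $b=(\nu+m)/2=1/s$. The Student density is
$$f_0(x)=c_0\Big(1+\frac{\|x\|^2}{\nu-2}\Big)^{-b},\qquad c_0=\frac{\Gamma(b)}{\Gamma(a)\,(\pi(\nu-2))^{m/2}}.$$
Hence $G_q(f_0)=\int f_0^{-s}f_0=c_0^{-s}(b-1)/(a-1)$. Also $G_q(g)=(2\pi)^{ms/2}q^{-m/2}$. It follows that
$$D_q(g)=\log\frac{(b-1)^b}{\Gamma(b)}-\log\frac{(a-1)^a}{\Gamma(a)}+\frac{mb}2\log\Big(1-\frac1b\Big). \tag{13}$$
For fixed $\nu$, Stirling's formula gives $D_q(g)=\frac12\log m+O(1)$. On the other hand, (5) and Klartag's bound $A_m\ge cm^2$ give
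$$\Delta\ge(2-1/k)\log m-O(1)\ge\log m-O(1),$$
uniformly in $k$. Now apply Corollary 11. ∎

**Remark 13.** The densities $f_N$ depend on $N$, so these results do not contradict the fixed-alternative consistency in [4]. Nor are the alternatives intrinsically hard to detect. Along $f_N\Rightarrow g$ with $D_q(g)>0$, the Kolmogorov distance between the empirical distribution and the moment-fitted null distribution tends to a positive constant. The failure belongs to the nearest neighbour statistic.

We have not treated the borderline case $D_q(g)=\Delta$, or $k$ growing with $N$. We have also not found the complete list of parameters with $\Delta=0$. In particular, the case $m=2$, $k=1$ is undecided.

## 5 Numerical example

Take $m=3$ and $\nu=4$, one of the cases simulated in [4]. Then $s=2/7$, and (13) gives $D_q(g)=0.2395\ldots$ for Gaussian $g$.

Apply (4) with $t=0.4k$ and the face-centred cubic packing. Since $\log(0.4\cdot8\pi/\sqrt{18})>0.862$,
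$$\Delta>0.862+\log(kC_k)+3.5\log F_k(0.4k).$$

For $k=2$, we have $\log(2C_2)>0.183$ and $F_2(0.8)>0.808$. For $k\ge3$, we have $\log(kC_k)\ge0$ by (9), and $F_k(0.4k)>0.85$. Indeed, the values for $k=3,4,5$ exceed $0.879$, $0.921$ and $0.947$, while for $k\ge6$ the Chernoff bound gives
$$1-F_k(0.4k)\le(0.4e^{0.6})^k<0.15.$$

Thus $\Delta>0.29$ for every $k\ge2$. Concentrating a Gaussian near suitably scaled face-centred cubic lattices, with about $0.4k$ expected observations at each site, therefore drives $W_{N,k}$ to a limit below $-0.05$. The test accepts these samples as Student with four degrees of freedom, with probability tending to one, although their empirical distributions converge to the Gaussian.

## References

[1] T. B. Berrett, R. J. Samworth and M. Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *Annals of Statistics*, 47:288–318, 2019.

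[2] P. J. Bickel and L. Breiman. Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. *Annals of Probability*, 11:185–214, 1983.

[3] A. Braides. *Γ-convergence for Beginners*. Oxford University Press, 2002.

[4] M. S. Cadirci, D. Evans, N. Leonenko and O. Seleznjev. Statistical tests based on Rényi entropy estimation. arXiv:2106.00453, 2021.

[5] M. S. Cadirci, D. Evans, N. Leonenko, V. Makogin and O. Seleznjev. Statistical tests based on Rényi entropy estimation. arXiv:2502.08654, 2025.

[6] P. J. Clark and F. C. Evans. Distance to nearest neighbor as a measure of spatial relationships in populations. *Ecology*, 35:445–453, 1954.

[7] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Third edition, Springer, 1999.

[8] L. Devroye and L. Györfi. On the consistency of the Kozachenko–Leonenko entropy estimate. arXiv:2102.12952, 2021.

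[9] B. Ebner, N. Henze and J. E. Yukich. Multivariate goodness-of-fit on flat and curved spaces via nearest neighbor distances. *Journal of Multivariate Analysis*, 165:231–242, 2018.

[10] L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

[11] J. Jiao, W. Gao and Y. Han. The nearest neighbor information estimator is adaptively near minimax rate-optimal. In *Advances in Neural Information Processing Systems 31*, 2018.

[12] O. Johnson and C. Vignat. Some results concerning maximum Rényi entropy distributions. *Annales de l'IHP Probabilités et Statistiques*, 43:339–351, 2007.

[13] B. Klartag. Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. arXiv:2504.05042, 2025.

[14] L. F. Kozachenko and N. N. Leonenko. A statistical estimate for the entropy of a random vector. *Problems of Information Transmission*, 23:95–101, 1987.

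[15] N. Leonenko, L. Pronzato and V. Savani. A class of Rényi information estimators for multidimensional densities. *Annals of Statistics*, 36:2153–2182, 2008. Correction, 38:3837–3838, 2010.

[16] M. D. Penrose and J. E. Yukich. Laws of large numbers and nearest neighbor distances. In *Advances in Directional and Linear Statistics*, pages 189–199. Springer, 2011.

[17] J. E. Yukich. *Probability Theory of Classical Euclidean Optimization Problems*. Lecture Notes in Mathematics 1675, Springer, 1998.
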